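# The Exact Limit of Safe Iterative Learning Predictive Control for Lipschitz Systems with Full-Support Box Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning predictive control lets a repetitive system learn an unknown Lipschitz term under hard constraints. The convergence theorem of Zuliani, Balta, Rupenyan and Lygeros reaches a neighborhood of the reference, gives no rate, and assumes a realizable reference and strictly feasible iterates. We remove both assumptions. We require a robustly feasible initial trajectory, and i.i.d. noise and initial states with full support on known boxes. For noise with no mass on the boundary of its box, we determine the smallest tracking error that robustly safe schemes can approach, and give a scheme whose planned error decreases to it almost surely. For densities bounded below, the scheme matches every policy satisfying an accessibility condition to within $O((\log^3M/M)^{1/\nu})$ after $M$ probing iterations, with high probability. Here $\nu$ is the number of random coordinates in one iteration. A lower bound for nominal tracking with a semidefinite weight shows that this exponent is optimal for horizons of at least two. The scheme requires exact dynamic programming. Its probing iterations, whose frequency may vanish, are safe but not optimized.

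## I. Introduction

Iterative learning control (ILC) uses past executions of a task to improve the next one [2]. Its optimization-based variants enforce constraints under model uncertainty by tightening them [3]. Learning model predictive control converges to the optimum for known linear systems under a constraint qualification [4].

Zuliani et al. [1] combine ILC, predictive control and set-membership identification for systems with an unknown Lipschitz term and bounded noise. Their scheme is robustly safe and has a non-increasing nominal cost. Their main theorem states that the nominal trajectory $z_k$ satisfies $\limsup_k\|z_k(t)-r(t)\|\le h_t(c_1)$ almost surely, where $r$ is the reference, $c_1>0$ is a penalty weight and $h_t\in\mathcal K_\infty$. It assumes that $r$ is realizable and that every iterate satisfies the tightened constraints strictly. It therefore excludes problems in which the constraints limit performance.

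Such problems are studied in safe exploration. SafeOpt [5] competes with what an idealized learner of fixed accuracy $\varepsilon$ could certify. Yang et al. [6] formulate the goal of exploration as a fixed point between a feasible zone and a Lipschitz model. Ahmadi et al. [7] study identification that is safe for all models consistent with the data. The episodic results in [8], [9] impose constraints in expectation.

The closest work on hard constraints is by Prajapat et al. [10]. For kernel-based dynamics, and without resets, they reach near-optimality among policies that have a margin and are connected to a safe seed. Their safety guarantee holds with high probability, and their tolerance is bounded below by a multiple of the noise bound. For estimation alone, Huang et al. [11] obtain the rate $(\log k/k)^{1/(n+1)}$ for Lipschitz set-membership in dimension $n$, given uniform noise and well-spread samples.

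*Contribution:* We work with the system class of [1] in the $\infty$-norm, with i.i.d. full-support noise and initial states.

1. For noise that avoids the boundary of its support, we identify the exact limit $J^\sharp$ of safe learning. No safe scheme ever goes below it, and the policy planned by our scheme converges to it (Theorem 1). Neither realizability, strict feasibility nor connectedness is assumed.
2. For densities bounded below, we prove a rate with exponent $1/\nu$ relative to accessible policies (Theorem 2). For horizon $T$, $\nu=nT$ if the initial state is fixed and $\nu=n(T+1)$ otherwise. For nominal tracking with a semidefinite weight and $T\ge2$, the exponent is optimal (Theorem 3). Unlike the estimation exponent, it deteriorates with the horizon.
3. We give conditions under which the limit is the known-model optimum (Proposition 2). With the noise conditions of item 1, they cover the regime in which the residual of [1] can be made arbitrarily small. There, the true noise-free trajectory converges exactly to $r$.

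These guarantees concern a new scheme, which is computationally heavier than that of [1].

*Outline:* Sections II and III formulate and reformulate the problem. Section IV presents the scheme and Section V analyzes it. Section VI compares the limit with the known-model optimum, and Section VII gives an example. The theorems are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the $\infty$-norm, $\mathcal B(a)=\{x:\|x\|\le a\}$, $\oplus$ is the Minkowski sum, $\mathbf 1$ is the all-ones vector, and $a_+=\max\{a,0\}$. For sequences, $\|x\|_Q^2=\sum_{t=0}^Tx(t)^\top Qx(t)$, and $C_Q$ is a constant with $\|x\|_Q\le C_Q\max_t\|x(t)\|$. Positive constants $c,C$ may change between lines. They depend only on the known problem data and, where present, on $p_0$ and $\Gamma$ below. We often omit the time argument of $A,B,K,m,\bar m$.

## II. Problem formulation

In iteration $k\ge0$, the measured state $x_k(t)\in\mathbb R^n$ evolves for $t=0,\dots,T-1$ as
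$$x_k(t+1)=A(t)x_k(t)+B(t)u_k(t)+f(x_k(t),t)+w_k(t).\tag{1}$$
The constraints are $(x_k(t),u_k(t))\in\mathscr X$ and $x_k(T)\in\mathscr X_T$, where both sets are compact polytopes. Let $\mathscr X_x$ be the projection of $\mathscr X$ onto the state. Put $\mathscr X_0=\bar x\oplus\mathcal B(r_0)$ and $\mathcal W=\mathcal B(\bar w)$, with $\bar x$, $r_0\ge0$ and $\bar w>0$ known. A *model* is a map $g$ such that each $g(\cdot,t):\mathbb R^n\to\mathbb R^n$ is $m(t)$-Lipschitz, for known $m(t)$.

**Assumption 1.** The unknown map $f$ is a model.

A Lipschitz bound on $\mathscr X_x$ suffices, since each coordinate extends to $\mathbb R^n$ with the same constant [12].

**Assumption 2.** We have $x_k(0)\in\mathscr X_0$ and $w_k(t)\in\mathcal W$ for all $k,t$. For $k\ge1$ these vectors are mutually independent. Their unknown laws do not depend on $k$ and have supports $\mathscr X_0$ and $\mathcal W$.

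The convergence proof in [1] also uses independence and a random initial state. Full support on $\mathscr X_0$ is added here, and is vacuous if $r_0=0$. Some results need one of the following conditions.

- **(I)** Almost surely, $\|w_k(t)\|<\bar w$ for all $k\ge0$ and all $t$.
- **(D)** For $k\ge1$, $w_k(t)$ has a density at least $p_0>0$ on $\mathcal W$. If $r_0>0$, so does $x_k(0)$ on $\mathscr X_0$.

Let $\bar d_k(t)=x_k(t+1)-Ax_k(t)-Bu_k(t)$. Fix gains $K(t)$ and put $\bar m=\|A+BK\|+m$. A triple of sequences $(z,v,\eta)$, with $\eta\ge0$, is a *tube* if

- $\eta(0)\ge r_0+\|z(0)-\bar x\|$,
- $(z(t)+e,v(t)+Ke)\in\mathscr X$ for all $t<T$ and $\|e\|\le\eta(t)$,
- $z(T)\oplus\mathcal B(\eta(T))\subseteq\mathscr X_T$.

Its controller is $u=v(t)+K(x-z(t))$. It is an *initial tube* if also
$$\eta(t+1)\ge\bar m\eta(t)+m\|z(t)-x_0(t)\|+\|z(t+1)-Az(t)-Bv(t)-\bar d_0(t)\|+2\bar w.\tag{2}$$

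**Assumption 3.** A record $(x_0,u_0)$ of (1) is given, and $(x_0,u_0,\eta_0)$ is an initial tube for some $\eta_0$.

This is [1, Assumption 4], with the initial radius chosen to cover $\mathscr X_0$. We treat the record as deterministic and call the controller of this tube $\pi^{\rm in}$.

A *policy* $\pi$ chooses $u(t)$ from $x(0),\dots,x(t)$. A *trajectory* is a solution $(x,u)$ of (1), with the true $f$, for some $\omega=(x(0),w)\in\mathscr X_0\times\mathcal W^T$. Write $x^\pi(\omega)$ for the closed-loop state sequence and $\mathcal T(\pi)$ for the set of closed-loop trajectories. A policy is *safe for $g$* if it meets the constraints for every $\omega$ when $g$ replaces $f$.

Fix any reference $r$, a weight $Q\succeq0$ and $\theta\in[0,1]$. The tracking error is
$$J(\pi)=\sup\{\|x^\pi(\omega)-r\|_Q:\ \|x(0)-\bar x\|\le\theta r_0,\ w\in(\theta\mathcal W)^T\}.$$
Thus $\theta=0$ gives the nominal criterion and $\theta=1$ the worst-case criterion. The known-model optimum $J^*$ is the infimum of $J$ over policies safe for $f$.

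A model $g$ is *consistent at $k$* if $\|\bar d_j(t)-g(x_j(t),t)\|\le\bar w$ for all $j<k$ and all $t$. A policy is *admissible at $k$* if it is safe for every such model. A *scheme* selects its policy $\pi_k$ measurably from past data and an independent random seed. It is *safe* if $\pi_k$ is always admissible. This is exactly robust constraint satisfaction, because any consistent model could have produced the same data.

## III. Problem reformulation

### A. Set estimates of the disturbance

Following [13], [1], define
$$\mathcal D_k(x,t)=\bigcap_{j<k}\Big(\bar d_j(t)\oplus\mathcal B\big(\bar w+m\|x-x_j(t)\|\big)\Big),\qquad\mathcal F_k(x,u,t)=(Ax+Bu)\oplus\mathcal D_k(x,t).$$

**Lemma 1.** The box $\mathcal D_k(x,t)$ is the set of values $g(x,t)$ of the models consistent at $k$. Moreover,
$$\mathcal D_k(x',t)\subseteq\mathcal D_k(x,t)\oplus\mathcal B(m\|x'-x\|).\tag{3}$$

*Proof.* Every consistent model, including $f$, takes values in $\mathcal D_k$. The endpoints of this box are maxima or minima of $m$-Lipschitz functions, which gives (3). For $d\in\mathcal D_k(x,t)$, let $g(y,t)$ be $d$ clipped coordinatewise to $\mathcal D_k(y,t)$. This function is $m$-Lipschitz, fits the data at time $t$, and equals $d$ at $x$. Take $g=f$ at the other times. ∎

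### B. Certified states and inputs

For a set-valued map $\mathcal D(x,t)$, apply the backward recursion of [14]. Start from $\mathcal C(T)=\mathscr X_T$, put
$$\mathcal S[\mathcal D](t)=\{(x,u)\in\mathscr X:\ (Ax+Bu)\oplus\mathcal D(x,t)\oplus\mathcal W\subseteq\mathcal C(t+1)\},$$
and let $\mathcal C(t)$ be the projection of this set onto $x$. By backward induction, shrinking $\mathcal D$ enlarges all these sets.

Write $\mathcal S_k,\mathcal C_k$ for the sets obtained from $\mathcal D_k$. Write $\mathcal S_k^\varepsilon,\mathcal C_k^\varepsilon$ for those obtained from $\mathcal D_k\oplus\mathcal B(\varepsilon)$. They are compact and grow with $k$.

**Lemma 2.** The policy $\pi^{\rm in}$ is always admissible, and $\mathscr X_0\subseteq\mathcal C_k(0)$ for $k\ge1$. If $\pi$ is admissible at $k$, then $(x(t),u(t))\in\mathcal S_k(t)$ for all $(x,u)\in\mathcal T(\pi)$ and $t<T$.

*Proof.* Consider an initial tube, and let $x=z(t)+e$ and $u=v(t)+Ke$ with $\|e\|\le\eta(t)$. Each $d\in\mathcal D_1(x,t)$ satisfies
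$$\|d-\bar d_0(t)\|\le\bar w+m\eta(t)+m\|z(t)-x_0(t)\|.$$
By (2), $\mathcal F_1(x,u,t)\oplus\mathcal W\subseteq z(t+1)\oplus\mathcal B(\eta(t+1))$. Forward induction gives the first claim and backward induction the second.

For the last claim, suppose $(x(t),u(t))\notin\mathcal S_k(t)$. Either this pair violates $\mathscr X$, or some $d\in\mathcal D_k(x(t),t)$ and $w\in\mathcal W$ lead outside $\mathcal C_k(t+1)$. In the second case, the terminal constraint fails or the next pair lies outside $\mathcal S_k(t+1)$. Repeating the argument produces a violation. Each time index is used once, so Lemma 1 supplies a single consistent model that generates this run. ∎

### C. Moving an input to a nearby state

For $x\in\mathscr X_x$, let $\Pi(x,v)$ be the Euclidean projection of $v$ onto $\{u:(x,u)\in\mathscr X\}$. For a fixed matrix $H$, the projection of $v$ onto a nonempty polyhedron $\{u:Hu\le h\}$ is globally Lipschitz in $(v,h)$ [15]. Hence, for some $\kappa$ determined by $\mathscr X$,
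$$\|\Pi(x,v)-\Pi(x',v')\|\le\kappa(\|x-x'\|+\|v-v'\|).$$
Define
$$L=\max_t\max\{1,\ \bar m,\ \|A\|+\kappa\|B\|+m\},\qquad G=\sum_{i=0}^{T-1}L^i.$$
If $(x,u)\in\mathscr X$, $x'\in\mathscr X_x$ and $u'=\Pi(x',u)$, then
$$\|A(x'-x)+B(u'-u)+f(x',t)-f(x,t)\|\le L\|x'-x\|,\tag{4}$$
$$\mathcal F_k(x',u',t)\subseteq\mathcal F_k(x,u,t)\oplus\mathcal B(L\|x'-x\|).\tag{5}$$

**Lemma 3.** If $(x,u)\in\mathcal S_k^\varepsilon(t)$, $x'\in\mathscr X_x$ and $L\|x'-x\|\le\varepsilon$, then $(x',\Pi(x',u))\in\mathcal S_k(t)$.

*Proof.* Combine (5) with $\mathcal C_k^\varepsilon(t+1)\subseteq\mathcal C_k(t+1)$. ∎

## IV. Iterative learning predictive control with probing

The scheme involves two problems. The first plans the best certified policy. Let $\ell_t(x)=(x-r(t))^\top Q(x-r(t))$.

**Problem $\mathcal P_{\rm ILC}$.** Set $V_k(\cdot,T)=\ell_T$. For $x\in\mathcal C_k(t)$, compute
$$V_k(x,t)=\ell_t(x)+\min_{u:(x,u)\in\mathcal S_k(t)}\ \sup_{y\in\mathcal F_k(x,u,t)\oplus\theta\mathcal W}V_k(y,t+1).\tag{6}$$

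By backward induction, $V_k$ is bounded and lower semicontinuous, and the minimum is attained. The minimizers define the *planned policy* $\hat\pi_k$, a shrinking-horizon min-max controller. Its certified error is
$$J_k=\sup_{\|x-\bar x\|\le\theta r_0}V_k(x,0)^{1/2}.$$

The second problem plans an experiment. As in [10], the plan is optimistic about where the state can go, while the applied inputs are pessimistically safe. For a scale $\varepsilon=2^{-s}$, $s\ge1$, define
$$\delta_t=(22L)^{t-T}\varepsilon,\qquad t=-1,\dots,T.$$
Cover $\mathscr X_x$ by a fixed grid of at most $C\varepsilon^{1-n}$ closed boxes, called *columns*. Each has side $\delta_{-1}$ in the first $n-1$ coordinates and side $\bar w$ in the last.

**Problem $\mathcal P_{\rm PR}$.** Given $\varepsilon$, a time $1\le\tau<T$, a column $\mathcal N$ and a sign, solve
$$\begin{aligned}\max_{z,v,p}\quad&\pm p_n\\ \text{s.t.}\quad&z(0)\in\mathscr X_0,\\&(z(t),v(t))\in\mathcal S_k^\varepsilon(t),\quad\operatorname{diam}\mathcal D_k(z(t),t)\le\delta_t,&&t<\tau,\\&z(t+1)\in\mathcal F_k(z(t),v(t),t)\oplus\mathcal W,&&t<\tau-1,\\&p\in\mathcal F_k(z(\tau-1),v(\tau-1),\tau-1)\cap\mathcal N.\end{aligned}$$

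The feasible set is compact. Only the two extreme points of each column are targeted, because the noise covers everything between them. This saves a factor $1/\varepsilon$ over a full grid and yields the optimal exponent.

**Algorithm 1.** Fix any infinite set $\mathcal K$ of *probing iterations*. For $k=1,2,\dots$:

1. Solve $\mathcal P_{\rm ILC}$. If $k\notin\mathcal K$, run $\hat\pi_k$ and skip the remaining steps.
2. Draw $s\ge1$ with probability $1/(s(s+1))$ and set $\varepsilon=2^{-s}$. Draw $\tau\in\{0,\dots,T-1\}$, a column and a sign, uniformly and independently.
3. If $\tau=0$, run $\pi^{\rm in}$. If $\tau\ge1$ and $\mathcal P_{\rm PR}$ is infeasible, run $\hat\pi_k$.
4. Otherwise solve $\mathcal P_{\rm PR}$. At each $t<\tau$, apply $u=\Pi(x_k(t),v(t))$ if $(x_k(t),u)\in\mathcal S_k(t)$. At all other steps apply $\hat\pi_k$.

The test in step 4 is a safety filter in the sense of [16]. Ties are broken lexicographically. For given draws, all sets and selections are then semialgebraic in the data, so the scheme is measurable. It does not use the noise laws.

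## V. Analysis

### A. Constraint satisfaction, feasibility and non-degrading performance

**Proposition 1.** Under Assumptions 1–3, Algorithm 1 is well defined at every step and is safe. Moreover,
$$J^*\le J(\hat\pi_k)\le J_k,\qquad J_{k+1}\le J_k.$$

*Proof.* Lemma 2 covers $\pi^{\rm in}$ and gives $x_k(0)\in\mathcal C_k(0)$. In all other cases, a state in $\mathcal C_k(t)$ receives an input with $(x,u)\in\mathcal S_k(t)$. The next state then lies in $\mathcal C_k(t+1)$ for every consistent model. This proves feasibility, safety and $J^*\le J(\hat\pi_k)$.

Since $f(x,t)\in\mathcal D_k(x,t)$, summing (6) along the closed loop gives $J(\hat\pi_k)\le J_k$. Finally, $\mathcal D_{k+1}\subseteq\mathcal D_k$ and $\mathcal S_k\subseteq\mathcal S_{k+1}$ give $V_{k+1}\le V_k$ on $\mathcal C_k$ by backward induction. ∎

### B. Convergence to the best learnable performance

We describe the limit through an idealized expansion of the kind introduced in [5]. Knowing $f$ to accuracy $\varepsilon>0$ along a set $\mathcal T$ of trajectories gives the estimate
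$$\mathcal D^{\varepsilon,\mathcal T}(x,t)=\bigcap_{(y,u)\in\mathcal T}\Big(f(y(t),t)\oplus\mathcal B\big(\varepsilon+m\|x-y(t)\|\big)\Big).$$
Start from $\mathcal T_0^\varepsilon=\mathcal T(\pi^{\rm in})$. Let $\mathcal U_N^\varepsilon$ be the set of trajectories with $(x(t),u(t))\in\mathcal S[\mathcal D^{\varepsilon,\mathcal T_N^\varepsilon}](t)$ for all $t<T$, and put $\mathcal T_{N+1}^\varepsilon=\mathcal T_N^\varepsilon\cup\mathcal U_N^\varepsilon$. Define
$$J^\sharp=\inf\{J(\pi):\ \mathcal T(\pi)\subseteq\mathcal U_N^\varepsilon\text{ for some }\varepsilon>0,\ N\ge0\},$$
with $\inf\emptyset=\infty$. This number depends neither on the scheme nor on the noise laws.

**Theorem 1 (Exact limit).** Let Assumptions 1–3 hold.

(i) Algorithm 1 satisfies $\lim_kJ_k\le J^\sharp$ almost surely.

(ii) Suppose (I) holds and any safe scheme is run. Almost surely, every policy admissible at any iteration has $J\ge J^\sharp$.

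Consequently, under (I), $J_k\downarrow J^\sharp$ and $J(\hat\pi_k)\to J^\sharp$ almost surely.

*Proof.* See Appendix A. ∎

### C. Rate of convergence

A policy safe for $f$ has *margin* $\gamma$ if all its trajectories satisfy $x(t)\oplus\mathcal B(\gamma)\subseteq\mathscr X_x$ for $1\le t<T$ and $x(T)\oplus\mathcal B(\gamma)\subseteq\mathscr X_T$. Let
$$\operatorname{dist}(\pi,\pi')=\sup_\omega\max_t\|x^\pi(\omega)(t)-x^{\pi'}(\omega)(t)\|.$$

For $\Gamma\ge1$, call $\pi$ *$\Gamma$-accessible* if there are policies $\pi_\lambda$, $\lambda\in[0,1]$, all safe for $f$, such that

- $\pi_0$ and $\pi_1$ have the same closed loops as $\pi$ and $\pi^{\rm in}$, respectively,
- $\operatorname{dist}(\pi_\lambda,\pi_{\lambda'})\le\Gamma|\lambda-\lambda'|$,
- $\pi_\lambda$ has margin $\lambda/\Gamma$.

This is a quantitative form of the connectedness used in [10], except that $\pi$ itself may touch the constraints. Let $J_\Gamma$ be the infimum of $J$ over $\Gamma$-accessible policies. Put $\nu=nT$ if $r_0=0$ and $\nu=n(T+1)$ if $r_0>0$.

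**Theorem 2 (Rate).** Let Assumptions 1–3 hold and let $\Gamma\ge1$. Then $\lim_kJ_k\le J_\Gamma$ almost surely. If also (D) holds and $M\ge3$ probing iterations precede iteration $k$, then with probability at least $1-M^{-2}$,
$$J_k\le J_\Gamma+C\left(\frac{\log^3M}{M}\right)^{1/\nu}.$$
The constant $C$ does not depend on $f$.

*Proof.* See Appendix B. ∎

The algorithm does not need to know $\Gamma$. If $\mathcal K$ is chosen so that $M\sim k/\log k$, the probing frequency vanishes. The Borel–Cantelli lemma then gives $J_k\le J_\Gamma+O((\log^4k/k)^{1/\nu})$ almost surely. In general, only the logarithmic factor can be improved.

**Theorem 3 (Lower bound).** Let $n\ge1$, $T\ge2$ and $r_0\in\{0,1\}$. There are problem data satisfying Assumptions 2 and 3, with uniform laws, $\theta=0$ and $Q$ of rank one, and constants $\Gamma,c>0$, with the following properties.

(i) Every model $f$ consistent with the initial record has $J_\Gamma=J^*$.

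(ii) For every safe scheme and every $k\ge1$, there is such an $f$ with $J^*=0$ for which, with probability at least $1/2$, every policy admissible at $k$ has $J\ge ck^{-1/\nu}$.

*Proof.* See Appendix C. ∎

## VI. Recovering the known-model optimum

As in [1, Assumption 6], call $r$ *realizable* if $r(0)=\bar x$ and there is a tube $(r,v^*,\eta^*)$ with
$$r(t+1)=Ar(t)+Bv^*(t)+f(r(t),t),\qquad\eta^*(t+1)\ge\bar m\eta^*(t)+\bar w.$$

**Proposition 2.** Let Assumptions 1–3 hold and let $\Delta=\operatorname{diam}\mathscr X_x$. In each of the following cases, $J_\Gamma=J^*$ for some $\Gamma$.

(a) Each $f(\cdot,t)$ is an affine map plus a $\mu$-Lipschitz map, and $\pi^{\rm in}$ has margin $\gamma_0>2\mu\Delta G$. Here $\Gamma$ depends only on the known data and on $\gamma_0-2\mu\Delta G$.

(b) Condition (I) holds and each $f(\cdot,t)$ is affine.

(c) Condition (I) holds, $\theta=0$, $r$ is realizable, and some initial tube has $z=r$. Here $J^*=0$.

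*Proof.* (a) Let $\pi$ be safe for $f$. For each $\omega$, let $(\tilde x,\tilde u)$ be the combination of the trajectories of $\pi^{\rm in}$ and $\pi$ with weights $\lambda$ and $1-\lambda$. By convexity, it meets the constraints with margin $\lambda\gamma_0$. Let $\pi_\lambda$ apply $\Pi(x(t),\tilde u(t))$. This is a policy, since for the fixed $f$ the past states determine the past noise.

The value $f(\tilde x(t),t)$ differs from the corresponding combination of values of $f$ by at most $2\lambda(1-\lambda)\mu\Delta$. Induction using (4) gives
$$\|x(t)-\tilde x(t)\|\le2\lambda(1-\lambda)\mu\Delta G.$$
Hence $\pi_\lambda$ is well defined, has the required endpoints, and is safe with margin $\lambda(\gamma_0-2\mu\Delta G)$. Since $\Pi$ is Lipschitz,
$$\operatorname{dist}(\pi_\lambda,\pi_{\lambda'})\le\kappa G\max_t\|B(t)\|\operatorname{diam}(\mathscr X)\,|\lambda-\lambda'|.$$
So all policies safe for $f$ are accessible with a common $\Gamma$.

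(b) Say that a tube has *slack* $\beta\ge0$ if
$$\eta(t+1)\ge\bar m\eta(t)+\|z(t+1)-Az(t)-Bv(t)-f(z(t),t)\|+\bar w+\beta.\tag{7}$$
Its controller then keeps $\|x(t)-z(t)\|\le\eta(t)-\beta$ for $t\ge1$, so it is safe with margin $\beta$. By (2), every initial tube has slack $\beta_0=\bar w-\max_t\|w_0(t)\|>0$. Apply (a) with $\mu=0$ and $\gamma_0=\beta_0$.

(c) Initial tubes form a convex set. Move along the segment from $(x_0,u_0,\eta_0)$ to the initial tube with $z=r$, keeping slack $\beta_0$. Then move along the segment to $(r,v^*,\eta^*)$. For fixed $z=r$, inequality (7) is convex in $(v,\eta,\beta)$, so on this segment it holds with a slack decreasing linearly from $\beta_0$ to $0$. The closed loop is Lipschitz in $(z,v)$, uniformly in $\omega$. The final controller is therefore accessible, and its nominal error is zero. ∎

Let $z_k$ be the noise-free trajectory of the true system under $\hat\pi_k$, started at $\bar x$. Since $\|z_k-r\|_Q\le J_k$, Theorem 2 gives the following.

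**Corollary 1.** In each case of Proposition 2, $J_k\downarrow J^*$ almost surely. In case (c) with $Q\succ0$, $z_k\to r$ almost surely. Under (D), both hold at the rate of Theorem 2.

**Remark 1.** To make the residual of [1] arbitrarily small, its assumptions must hold along a sequence $c_1\to0$. An initial tube with $z=r$ then exists, as required in (c).

Indeed, the first ILC problem of [1] is convex, because its two binary choices coincide. Its feasible points are initial tubes. Its objective is $\|z-r\|_Q^2$ plus $c_1$ times a nonnegative linear penalty, with $Q\succ0$. Strict feasibility makes its solution optimal for the problem without the tightened constraints. Comparison with $(r,v^*)$ gives $\|z-r\|_Q^2=O(c_1)$. Initial tubes form a compact set, so a limit point as $c_1\to0$ has $z=r$.

## VII. Example

This example shows that realizability alone does not give $J^\sharp=0$, and that exceptional iterations cannot be avoided.

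Take $n=1$, $T=2$, $\bar x=r_0=\theta=0$, $Q=1$, $m=2$, and uniform noise on $[-1,1]$. Let $A=K=0$, $B(0)=1$, $B(1)=0$, $\mathscr X=[-20,20]^2$ and $\mathscr X_T=[-11,11]$. The initial record is zero, with $\eta_0=(0,2,6)$. Put
$$f(\cdot,0)=0,\qquad f(y,1)=(10-2|y-5|)_+,\qquad r=(0,10,0).$$
The reference is realizable with $\eta^*=(0,1,3)$. A policy with first input $u$ has $J^2=(10-u)^2+f(u,1)^2$.

Suppose all past states satisfy $x_j(1)<5$, and let $\beta=1-\max_{j<k}|w_j(1)|$, which is almost surely positive. The model $g(\cdot,0)=0$, $g(y,1)=\beta+2y_+$ is consistent, and every $u\ge4$ is unsafe for it. By induction, every safe scheme has $u_k(0)<4$ and $x_k(1)<5$ forever. On $u<4$, the error has its unique minimum $\sqrt{80}$ at $u=2$. That policy is accessible along $u\in[0,2]$. Theorems 1 and 2 give $J^\sharp=\sqrt{80}$, whereas $J^*=0$.

Now let $f_\zeta=\min\{f,10-\zeta\}$ with $0<\zeta<1$. All $u\in[0,10]$ have margin $\zeta$ for this model, so its limit $J^\sharp$ is zero.

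Suppose a safe scheme has $J(\pi_k)\to\sqrt{80}$ almost surely under $f$. Then $u_k(0)\to2$, so $\sup_kx_k(1)<5$ almost surely. For some $\zeta$, the event $\sup_kx_k(1)\le5-\zeta/2$ has positive probability. On this event, the run under $f_\zeta$ with the same seed and noise is identical, and its error stays above $6$.

Thus no safe scheme makes the errors of *all executed* policies converge almost surely to $J^\sharp$ for every model. If $\mathcal K$ has density zero, Algorithm 1 achieves this outside a set of iterations of density zero.

## VIII. Conclusion

For Lipschitz uncertainty and full-support box noise with no boundary mass, safe iterative learning has an exact limit, and a single scheme attains it for every system in the class. With densities bounded below, accessible policies are matched with exponent $1/\nu$, which cannot be improved in general.

The proofs use the $\infty$-norm, and the lower bound uses a singular weight when $n\ge2$. Exact computation of the certified sets is practical only for small systems. We do not know whether a scheme as inexpensive as that of [1] can achieve the same guarantees.

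## Appendix

Let $\varepsilon=2^{-s}$. A set $\mathcal T$ of trajectories is

- *$\varepsilon$-certified at $k$* if $(x(t),u(t))\in\mathcal S_k^\varepsilon(t)$ for all $(x,u)\in\mathcal T$ and $t<T$;
- *$\varepsilon$-resolved at $k$* if $\operatorname{diam}\mathcal D_k(x(t),t)\le\delta_t$ for all $(x,u)\in\mathcal T$ and $t<T$.

Both properties persist as $k$ grows. We apply them to a policy through $\mathcal T(\pi)$, and repeatedly use $3L\delta_{t-1}\le\delta_t\le\varepsilon$. The argument has three steps:

1. Lemma 4 shows that probing resolves whatever is certified.
2. Lemma 5 shows that the planner nearly matches any certified and resolved policy.
3. Lemma 6 certifies a policy from its margin, which lets us advance along a path.

### A. Proof of Theorem 1

**Lemma 4.** Let $\mathcal T$ be deterministic. Suppose that $\mathcal T=\mathcal T(\pi^{\rm in})$ or that $\mathcal T$ is $\varepsilon$-certified at some iteration. Conditionally on the past, $\mathcal T$ is $\varepsilon$-resolved after $TN$ further probing iterations, except with probability at most
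$$C\varepsilon^{-n}e^{-q(\varepsilon)N}.$$
Here $q(\varepsilon)>0$ is deterministic. Under (D), $q(\varepsilon)\ge c\varepsilon^\nu/s^2$.

*Proof.* Split the iterations into $T$ blocks of length $N$. In block $\tau=0,\dots,T-1$, we establish the diameter bound at time $\tau$, assuming it at earlier times.

Fix $(x',u')\in\mathcal T$, a coordinate $i$ and a sign, and put $y=x'(\tau)$. We claim that each probing iteration $k$ of the block has conditional probability at least $q(\varepsilon)$ of
$$\|x_k(\tau)-y\|\le4\delta_{\tau-1},\qquad\pm[w_k(\tau)]_i\ge\bar w-\delta_{-1}.\tag{8}$$

*Finding a plan.* First suppose that $\mathcal T$ is certified and $\tau\ge1$. The point
$$p'=Ax'(\tau-1)+Bu'(\tau-1)+f(x'(\tau-1),\tau-1)$$
belongs to $\mathcal C_k^\varepsilon(\tau)\subseteq\mathscr X_x$, hence to a column. For this column, the first $\tau$ pairs of $(x',u')$ together with $p'$ are feasible for $\mathcal P_{\rm PR}$.

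Consider the optimal endpoints for the two signs of $\mathcal P_{\rm PR}$. Their last coordinates enclose $p'_n$ and differ by at most $\bar w$. Their other coordinates are within $\delta_{-1}$ of those of $p'$. Since $y\in p'\oplus\mathcal W$, one of these endpoints $p$ satisfies $y\in p\oplus\mathcal W\oplus\mathcal B(\delta_{-1})$.

Let $(z,v,p)$ be that solution, and choose $z(\tau)\in p\oplus\mathcal W$ within $\delta_{-1}$ of $y$. For $t<\tau$ we can write
$$z(t+1)=Az(t)+Bv(t)+d(t)+\tilde w(t),\qquad\tilde w(t)\in\mathcal W,\quad\|d(t)-f(z(t),t)\|\le\delta_t.$$

*Following the plan.* Suppose the draws select this solution, and that
$$\|x_k(0)-z(0)\|\le\delta_{-1},\qquad\|w_k(t)-\tilde w(t)\|\le\delta_{-1}\quad(t<\tau).\tag{9}$$
If $\|x_k(t)-z(t)\|\le3\delta_{t-1}$, Lemma 3 shows that step 4 accepts $\Pi(x_k(t),v(t))$. By (4),
$$\|x_k(t+1)-z(t+1)\|\le3L\delta_{t-1}+\delta_t+\delta_{-1}\le3\delta_t.$$
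Induction gives the first part of (8).

In the remaining cases, $\tau=0$ or $\mathcal T=\mathcal T(\pi^{\rm in})$. Let the draws select $\pi^{\rm in}$, and take $z=x'$ with its own noise $\tilde w$. Since $\bar m\le L$, (9) again gives the first part of (8).

*Probability.* The required draws have probability at least $c\varepsilon^{n-1}/s^2$. By compactness and full support, each event in (9) has probability bounded below uniformly in its center. The second event in (8) also has positive probability. Independence gives $q(\varepsilon)>0$.

Under (D), each event in (9) has probability at least $c\varepsilon^n$, and the first is certain if $r_0=0$. The second event in (8) has probability at least $c\varepsilon$. The total exponent is at most $(n-1)+n(T-1)+1=nT$, plus $n$ if $r_0>0$. This proves the claim.

*Shrinking the estimates.* Take a $\delta_{-1}$-net of $\{x'(\tau):(x',u')\in\mathcal T\}$ with at most $C\varepsilon^{-n}$ points. Except with probability $C\varepsilon^{-n}e^{-q(\varepsilon)N}$, event (8) occurs during the block for every net point, coordinate and sign.

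Any time-$\tau$ state $y'$ of $\mathcal T$ is then within $5\delta_{\tau-1}$ of the samples belonging to a net point. The sample with sign $+$ bounds the $i$th lower endpoint of the estimate at $y'$ from below by
$$[\bar d_k(\tau)]_i-\bar w-m\|x_k(\tau)-y'\|\ge f_i(y',\tau)-\delta_{-1}-10m\delta_{\tau-1}\ge f_i(y',\tau)-11L\delta_{\tau-1}.$$
The other sign gives the symmetric upper bound. The diameter is therefore at most $22L\delta_{\tau-1}=\delta_\tau$. A union bound over the blocks finishes the proof. ∎

**Lemma 5.** If $\pi$ is $\varepsilon$-certified and $\varepsilon$-resolved at $k$, then $J_k\le J(\pi)+C_Q\varepsilon$.

*Proof.* Fix $\zeta>0$ and $y(0)\in\bar x\oplus\mathcal B(\theta r_0)$. We construct points $y(t)\in\mathcal C_k(t)$ and a trajectory $(x,u)\in\mathcal T(\pi)$, with $x(0)=y(0)$ and noise in $\theta\mathcal W$, such that $\|y(t)-x(t)\|\le3\delta_{t-1}$.

Given these up to time $t$, Lemma 3 makes $u'=\Pi(y(t),u(t))$ feasible in (6). Hence there are $p\in\mathcal F_k(y(t),u',t)$ and $w\in\theta\mathcal W$ such that $y(t+1)=p+w\in\mathcal C_k(t+1)$ satisfies
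$$V_k(y(t),t)\le\ell_t(y(t))+V_k(y(t+1),t+1)+\zeta.$$
Advance $x$ with the same $w$. By (5) and the diameter bound at $x(t)$,
$$\|y(t+1)-x(t+1)\|\le3L\delta_{t-1}+\delta_t\le3\delta_t.$$
Summing over $t$ and using $3\delta_{T-1}\le\varepsilon$ gives
$$V_k(y(0),0)\le\|y-r\|_Q^2+T\zeta\le(J(\pi)+C_Q\varepsilon)^2+T\zeta.$$
Let $\zeta\to0$ and take the supremum over $y(0)$. ∎

*Proof of Theorem 1.* (i) Let $\mathcal T(\pi)\subseteq\mathcal U_N^\varepsilon$ and choose $\varepsilon'=2^{-s}\le\varepsilon/2$. By Lemma 4, $\mathcal T_0^\varepsilon$ is almost surely eventually $\varepsilon'$-resolved.

If $\mathcal T_i^\varepsilon$ is $\varepsilon'$-resolved at $k$, then (3) gives
$$\mathcal D_k\oplus\mathcal B(\varepsilon')\subseteq\mathcal D^{\varepsilon,\mathcal T_i^\varepsilon}.$$
Thus $\mathcal U_i^\varepsilon$ is $\varepsilon'$-certified. By Lemma 4, $\mathcal T_{i+1}^\varepsilon$ is almost surely eventually $\varepsilon'$-resolved.

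By induction, $\pi$ is eventually both certified and resolved, so Lemma 5 gives $\lim_kJ_k\le J(\pi)+C_Q\varepsilon'$ almost surely. Let $s\to\infty$, and apply this to a sequence of policies approaching $J^\sharp$.

(ii) Fix $k\ge1$ and a run on which $\varepsilon=\bar w-\max_{j<k,\,t}\|w_j(t)\|$ is positive. We show for $1\le j\le k$ that the trajectories of iterations $0,\dots,j-1$ belong to $\mathcal T_{j-1}^\varepsilon$. This holds for $j=1$, since $\pi^{\rm in}$ reproduces the initial record under its noise.

Suppose it holds for $j$. For $i<j$ we have $f(x_i(t),t)\oplus\mathcal B(\varepsilon)\subseteq\bar d_i(t)\oplus\mathcal W$. Therefore $\mathcal D^{\varepsilon,\mathcal T_{j-1}^\varepsilon}\subseteq\mathcal D_j$. By Lemma 2, every policy $\pi$ admissible at $j$ satisfies $\mathcal T(\pi)\subseteq\mathcal U_{j-1}^\varepsilon$, and hence $J(\pi)\ge J^\sharp$. In particular, the trajectory of iteration $j$ lies in $\mathcal T_j^\varepsilon$, which completes the induction.

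The final statement of the theorem follows because $\hat\pi_k$ is admissible and $J(\hat\pi_k)\le J_k$. ∎

### B. Proof of Theorem 2

**Lemma 6.** Let $\pi$ be safe for $f$ with margin $\gamma$. Suppose that $\mathcal D_k(x(t),t)\subseteq f(x(t),t)\oplus\mathcal B(\beta)$ along all its trajectories. If $G(\beta+\varepsilon)\le\gamma$, then $\pi$ is $\varepsilon$-certified at $k$.

*Proof.* Put $a_0=0$ and $a_{t+1}=La_t+\beta+\varepsilon$, so that $a_t\le\gamma$ for $t\le T$. We show by backward induction that $x(t)\oplus\mathcal B(a_t)\subseteq\mathcal C_k^\varepsilon(t)$ for all $(x,u)\in\mathcal T(\pi)$. At $t=T$, this follows from the margin.

For $t<T$, any $x'$ within $a_t$ of $x(t)$ lies in $\mathscr X_x$. Let $u'=\Pi(x',u(t))$. By (5), every point of $\mathcal F_k(x',u',t)\oplus\mathcal B(\varepsilon)\oplus\mathcal W$ is within $a_{t+1}$ of $Ax(t)+Bu(t)+f(x(t),t)+w$ for some $w\in\mathcal W$. The latter is a time-$(t+1)$ state of $\mathcal T(\pi)$. Thus $(x',u')\in\mathcal S_k^\varepsilon(t)$. This completes the induction, and $x'=x(t)$ gives the lemma. ∎

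*Proof of Theorem 2.* Assume $J_\Gamma<\infty$, and let $\pi$ be $\Gamma$-accessible with path $\pi_\lambda$. Put $b=1/(8GL\Gamma^2)$ and $\lambda_i=(1-b)^i$. Let $\varepsilon_i$ be the largest power of two not exceeding $\lambda_i/(8G\Gamma)$.

Suppose $\pi_{\lambda_i}$ is $\varepsilon_i$-resolved. Every state of $\pi_{\lambda_{i+1}}$ is within $\Gamma b\lambda_i$ of a state of $\pi_{\lambda_i}$ at the same time. By (3), the inclusion in Lemma 6 holds for $\pi_{\lambda_{i+1}}$ with $\beta=\varepsilon_i+2L\Gamma b\lambda_i$. Moreover,
$$G(\beta+\varepsilon_{i+1})\le\frac{\lambda_i}{2\Gamma}\le\frac{\lambda_{i+1}}{\Gamma}.$$
So $\pi_{\lambda_{i+1}}$ is $\varepsilon_{i+1}$-certified.

Starting from $\pi^{\rm in}$, Lemma 4 therefore resolves these policies one after another, almost surely. Once stage $I\ge1$ is complete, Lemma 5 gives
$$J_k\le J(\pi_{\lambda_I})+C_Q\varepsilon_I\le J(\pi)+C_Q(\Gamma+1)\lambda_I.\tag{10}$$
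Letting $I\to\infty$, for a sequence of policies approaching $J_\Gamma$, proves the first claim.

Now assume (D), and choose $\pi$ with $J(\pi)\le J_\Gamma+1/M$. Put $\lambda_*=C_1(\log^3M/M)^{1/\nu}$, with $C_1\ge1$ to be fixed. If $\lambda_*\ge1$, the bound holds because $J_k\le C$.

Otherwise, let $I$ be the first index with $\lambda_I\le\lambda_*$. Then $\lambda_I\ge\lambda_*/2\ge1/(2M)$. Hence $I\le C\log M$ and $\varepsilon_i\ge c/M$ for $i\le I$, with constants independent of $C_1$. Allot to stage $i$ a consecutive group of
$$T\lceil C_2\varepsilon_i^{-\nu}\log^3M\rceil$$
probing iterations, where $C_2\ge1$.

By Lemma 4, the probability that some stage fails is at most $C(\log M)M^{n-cC_2}$. Fix $C_2$ so that this is at most $M^{-2}$ for all $M\ge3$. The allotments grow geometrically, so their sum is at most
$$CC_2\lambda_*^{-\nu}\log^3M=CC_2C_1^{-\nu}M.$$
Fix $C_1$ so that this is at most $M$. Now (10) gives the result. ∎

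### C. Proof of Theorem 3

As in continuum-armed bandit lower bounds [17], we hide a small dent at one of many locations. Here each location can be observed only when all the preceding noise is nearly extremal.

*The system.* Let $\sigma(x)=\mathbf 1^\top x/n$ and $b=3\cdot2^T$. Take $u\in\mathbb R^n$, $\bar x=0$, $\bar w=1$, $K=0$, $r=0$ and $Q=\mathbf 1\mathbf 1^\top/n^2$. Let $(A,B)=(0,I)$ at $t=0$ and $(A,B)=(I,0)$ afterwards. The constraints are
$$\mathscr X=\{\|x\|\le2b,\ \|u\|\le b,\ \sigma(u)\le0\},\qquad\mathscr X_T=\{\|x\|\le2b,\ \sigma(x)\le T\}.$$
Since $G$ is bounded for $m\le1$, we can fix a constant $m\in(0,1/n]$ with $2m\Delta G\le1/2$.

The initial record is $x_0(0)=0$, $u_0(t)=-b\mathbf 1$, and $x_0(t)=-b\mathbf 1$ for $t\ge1$, so $\bar d_0=0$. Equality in (2) with $\eta_0(0)=r_0$ gives $\eta_0(t)\le3\cdot2^t-2\le b-2$. Thus Assumption 3 holds, and $\pi^{\rm in}$ has margin $1$ for every model consistent with the record. Proposition 2(a) with $\mu=m$ proves (i).

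*The models.* Let $0<\varepsilon\le1/2$. Choose a $2\varepsilon$-separated set $\mathcal A\subseteq\{a:\sigma(a)=0,\ \|a\|\le1\}$ with $|\mathcal A|\ge c\varepsilon^{1-n}$. For $a\in\mathcal A$, put $y_a=a+(T-1)\mathbf 1$ and
$$g_\circ(y)=m\min\{\varepsilon,\sigma(y)_+\},\qquad g_a(y)=\min\{g_\circ(y),\ m\|y-y_a\|\}.$$
Define $f_\circ$ and $f_a$ by
$$f(x,0)=-m\|x\|\mathbf 1,\qquad f(\cdot,t)=0\quad(0<t<T-1),\qquad f(y,T-1)=g(y)\mathbf 1,$$
with $g=g_\circ$ and $g=g_a$, respectively. These are models, and they fit the initial record with zero noise. For all of them,
$$x(T-1)=u(0)-m\|x(0)\|\mathbf 1+\sum_{t=0}^{T-2}w(t).\tag{11}$$

*The optimum under $f_a$.* Apply the constant input $a$. All states have norm at most $T+3\le2b$. By (11), $x(T-1)=y_a-h$ with $h\ge0$ coordinatewise. Hence
$$\sigma(x(T))\le T-\sigma(h)+m\|h\|\le T,$$
and the policy is safe. Its noise-free states equal $a$ for $t\ge1$, so $J^*=0$.

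*The error while $f_\circ$ remains consistent.* Let a policy be safe for $f_\circ$, and let $u$ be its input at $x(0)=0$. Taking $w(t)=\mathbf 1$ throughout gives
$$\sigma(u)+g_\circ(u+(T-1)\mathbf 1)\le0.$$
If $\sigma(u)>-m\varepsilon$, the second term equals $m\varepsilon$, a contradiction. Hence $\sigma(u)\le-m\varepsilon$. The noise-free state at time $1$ is $u$, so this policy has $J\ge m\varepsilon$ under every $f_a$.

*Indistinguishability.* Run a safe scheme under $f_\circ$. An iteration can contradict $f_a$ only if $\|x(T-1)-y_a\|<\varepsilon$ and some coordinate of $w(T-1)$ exceeds $1-m\varepsilon$. The first condition holds for at most one $a$. By (11) and $\sigma(u(0))\le0$, it forces
$$m\|x(0)\|+\sum_{t=0}^{T-2}\big(1-\sigma(w(t))\big)<\varepsilon.$$
So $\|x(0)\|<\varepsilon/m$, and every coordinate of $w(0),\dots,w(T-2)$ exceeds $1-n\varepsilon$. Together with the condition on $w(T-1)$, this has probability at most $C\varepsilon^{\nu-n+1}$.

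The expected number of models $f_a$ contradicted before iteration $k$ is therefore at most $Ck\varepsilon^{\nu-n+1}$. Averaging over $\mathcal A$, some $a$ satisfies
$$\Pr\nolimits_{f_\circ}\{f_a\text{ is consistent at }k\}\ge1-Ck\varepsilon^\nu.$$

Given the seed, the inputs are functions of the recorded states. Under either model, the density of these states is the same constant on the records consistent with that model, and zero elsewhere. (If $r_0=0$, the initial states are omitted from the record.) Integrating over the records consistent with both models gives
$$\Pr\nolimits_{f_a}\{f_\circ\text{ is consistent at }k\}=\Pr\nolimits_{f_\circ}\{f_a\text{ is consistent at }k\}.$$

Choose $\varepsilon=c_0k^{-1/\nu}$, with $c_0\le1/2$ small enough that this probability is at least $1/2$. Under $f_a$, with probability at least $1/2$, every policy admissible at $k$ is then safe for $f_\circ$ and has $J\ge mc_0k^{-1/\nu}$. This proves (ii). ∎
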